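# The Delta Rule Is Complete: Removing Gates and Rank from Linear RNNs at Constant Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent linear RNNs enrich the delta rule with channel-wise gates, signed gates, asymmetric corrections, or several updates per token. Such additions can strengthen a single layer. We prove that, up to polynomial size, they save at most a constant factor in depth. Eight ungated DeltaNet layers of polynomial size reproduce any stable diagonal-plus-low-rank layer of fixed rank exactly, without delay, on real-valued inputs of every length. The feed-forward maps are constant-depth arithmetic circuits, where earlier simulations use exponentially large lookup tables. If an arbitrarily small error is allowed, the size overhead nearly disappears. Five DeltaNet layers of size $O(n^2)$ simulate an $n\times n$ head of Kimi Delta Attention (KDA) or Complex KDA, and constantly many layers of size $O(n^{2+\varepsilon})$ simulate Gated DeltaProduct. The proofs combine a normal form that turns forgetting into rotation with a speed-up theorem that lets one reflection per step keep pace with several.

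## 1 Introduction

Linear RNNs are usually compared through their transition matrices. DeltaNet uses $I-\beta kk^\top$ (Schlag et al., 2021; Yang et al., 2024). Gated DeltaNet (GDN) multiplies this by a scalar (Yang et al., 2025), KDA by a positive diagonal matrix (Kimi Team, 2025), and Complex KDA (CKDA) by a signed one (Siems et al., 2026). DeltaProduct$_r$ applies $r$ updates per token (Siems et al., 2025). RWKV-7 and GDN-2 make the correction asymmetric (Peng et al., 2025; Hatamizadeh et al., 2026). All of these are diagonal-plus-low-rank (DPLR).

Siems et al. (2026) ask how much expressivity a channel-wise gate contributes. They show that a signed gate supplies a second reflection, which saves a layer in several state-tracking constructions. This does not bound the saving on other tasks. The known general simulations do not bound it at a reasonable size either. They pass a window of at least about $n$ tokens, for state dimension $n$, to a lookup table that multiplies the corresponding transitions. On sequences no longer than the window, the table does all the work.

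We count the size and depth of the feed-forward maps and ask whether DeltaNet can simulate the other architectures. There is an apparent obstacle. A gate changes $n$ directions per token and DeltaProduct$_r$ changes $r$, while a DeltaNet head changes one. Nevertheless, constantly many layers keep up. We prove the following.

- Every stable rank-$r$ DPLR transition consists of a gate and $r$ reflections in a larger space (Theorem 1).
- Eight DeltaNet layers of polynomial size simulate every such recurrence exactly and in real time (Theorem 2). Entire networks follow, including those with expansive transitions (Corollary 3).
- Two six-layer variants need only logarithmic precision. Their feed-forward depth $O(\log 2r)$ is optimal (Proposition 4).
- To any accuracy, square KDA and CKDA heads can be simulated with constant-factor size overhead, and Gated DeltaProduct with overhead $n^\varepsilon$ (Theorem 5).

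## 2 Background & Related Work

**Linear RNNs.** The recurrence to be simulated is

$$S_t=A_tS_{t-1}+B_t,\qquad S_t\in\mathbb R^{n\times d},\tag{1}$$

with $S_0$ fixed. It is *DPLR of rank $r$* if $A_t=D_t+U_tV_t^\top$, where $D_t=\operatorname{Diag}(\alpha_t)$ and $U_t,V_t\in\mathbb R^{n\times r}$. It is *stable* if $\alpha_t\in[-1,1]^n$ and $\|A_t\|_2\le1$.

A CKDA head computes

$$X_t=(I-\beta_tk_tk_t^\top)\operatorname{Diag}(\alpha_t)X_{t-1}+\beta_tk_tv_t^\top$$

and outputs $X_t^\top q_t$. Keys have unit norm, $\beta_t\in[0,2]$, and gate entries lie in $[-1,1]$. A *DeltaNet head* has $\alpha_t=\mathbf 1$ and keeps this extended range of $\beta$ (Grazzi et al., 2025). As in Siems et al. (2026), initial states may be prescribed.

**Networks and simulation.** A *circuit* has affine gates of any fan-in, binary products, square roots and divisions. We set $x/0=0$, and $\sqrt x=0$ for $x<0$. A circuit is *polynomial* if it has only affine and product gates. SwiGLU blocks implement these exactly, since $xy=\operatorname{SiLU}(x)y-\operatorname{SiLU}(-x)y$.

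In a network, the parameters of each head are computed by a circuit from the current input and the current outputs of lower layers. A last circuit gives the output. The *feed-forward depth* is the largest depth of these circuits. The *size* counts all wires and state entries. A network is polynomial if its circuits are.

A network *simulates* (1) if it receives the coefficients of step $t$ at time $t$ and outputs $S_t$ at that same time. It gets no padding tokens or positional encodings.

**Earlier simulations.** Peng et al. (2025) introduced the clock–buffer–accumulator construction. It gives DeltaNet all finite groups in four layers (Siems et al., 2025) and, with unrestricted $\beta$, all rational weighted automata (Merrill et al., 2026). CKDA needs three layers (Siems et al., 2026). These results assume a finite alphabet and a table indexed by the buffer contents. We keep the clock and the accumulator and eliminate the table. A general matrix-product circuit cannot replace it, because iterated matrix multiplication has no polynomial circuits of constant depth and polynomial size (Limaye et al., 2021). Petty et al. (2026) compare architectures on finite monoids, with a depth that may depend on the monoid.

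**Absorbing gates.** Dividing out cumulative gates leaves asymmetric, possibly unbounded updates (e.g., Hatamizadeh et al., 2026, App. A.1). Orthogonal factors can be absorbed without this cost, as with the signs of Siems et al. (2026) and the rotation blocks of Rochau (2027). We extend sign absorption to all gates through orthogonal dilation (Halmos, 1950; Sz.-Nagy, 1953).

**Classical tools.** Geometrically growing blocks come from online multiplication (Fischer & Stockmeyer, 1974). We also use branching programs for determinants (Berkowitz, 1984; Mahajan & Vinay, 1997). Theorem 5 applies the iteration of Kaczmarz (1937) with a degenerating scale, in the manner of approximate bilinear algorithms (Bini, 1980).

## 3 Motivation: From Forgetting to Rotation

**Diagonal gate.** Multiplication by $\alpha\in[-1,1]$ is the first coordinate of a rotation:

$$\begin{pmatrix}\alpha&-\sigma\\ \sigma&\alpha\end{pmatrix}\begin{pmatrix}x\\0\end{pmatrix}=\begin{pmatrix}\alpha x\\ \sigma x\end{pmatrix},\qquad \sigma=\sqrt{1-\alpha^2}.$$

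If each step rotates into fresh coordinates, every gate becomes orthogonal and can be moved into the keys. Within a window, only reflections then remain.

**Several updates per token.** Executing $r$ reflections per token one at a time falls behind. However, the product over a group of reflections telescopes into the identity plus a sum of terms, each involving only a small chunk of the group. Different heads can replay different chunks. If older groups are geometrically larger, there are logarithmically many groups and only polynomially many ways to choose one chunk from each.

**Table 1: Simulation results.**

| Target | Simulator | Layers | Size | Guarantee |
|---|---|---|---|---|
| Automata (earlier work) | DeltaNet / CKDA | 4 / 3 | exponential table | exact, finite alphabet |
| Stable DPLR | DeltaNet | 8 | $\mathrm{poly}(n,d,r)$ | exact (Thm. 2) |
| Stable DPLR | CKDA | 6 | $\mathrm{poly}(n,d,r)$ | exact, tolerates rounding (Thm. 2, Prop. 4) |
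| DPLR with bounded coefficients | DeltaNet | 8 | $\mathrm{poly}(n,d,r)$ | exact, rescaled state (Cor. 3) |
| KDA, CKDA, GDN-2 | DeltaNet | 5 | $O(n^2+nd)$ | any accuracy (Thm. 5) |
| Gated DeltaProduct$_r$ | DeltaNet | $O_{r,\varepsilon}(1)$ | $O_{r,\varepsilon}(n^{2+\varepsilon}+nd)$ | any accuracy (Thm. 5) |

## 4 Structure of Stable DPLR Transitions

Write $H_w=I-2ww^\top$ for a unit vector $w$, and use semicolons for vertical stacking. Given $\alpha\in[-1,1]^n$, set

$$\sigma_i=\sqrt{1-\alpha_i^2},\qquad \Sigma=\operatorname{Diag}(\sigma),\qquad J=(D;\Sigma;0)\in\mathbb R^{(2n+h)\times n},$$

where $h=r^2+1$. Then $J^\top J=I$. Let $\Pi$ keep the first $n$ coordinates.

**Theorem 1 (Reflection form).** *Let $D=\operatorname{Diag}(\alpha)$ with $\alpha\in[-1,1]^n$. A matrix $A$ satisfies $\|A\|_2\le1$ and $\operatorname{rank}(A-D)\le r$ if and only if there are unit vectors $w_1,\dots,w_r$ with*

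$$A=\Pi\,H_{w_r}\cdots H_{w_1}J.\tag{2}$$

*Given $A=D+UV^\top$, a circuit computes such vectors. For fixed $r$, it has constant depth and size polynomial in $n$.*

We call $(\alpha,\sigma,w_1,\dots,w_r)$ a *reflection form* of $A$. At rank one, the stable transitions are exactly

$$A=D-2k(Dk+\Sigma l)^\top,\qquad \|k\|^2+\|l\|^2\le1 .$$

CKDA is the case $l=0$, which already contains all orthogonal members (Siems et al., 2026, Thm. 1). The remaining freedom is a second key $l$ that reads what the gate discards.

For $A=(I-\beta_rk_rk_r^\top)\cdots(I-\beta_1k_1k_1^\top)D$, we can take

$$w_j=\big(\sqrt{\beta_j/2}\,k_j;\ 0;\ \sqrt{1-\beta_j/2}\,e_j\big).\tag{3}$$

This works because coordinate $j$ of the third block is zero when $H_{w_j}$ acts. Hence GDN, KDA, CKDA and Gated DeltaProduct transitions convert in a depth independent of $r$.

## 5 Simulation by DeltaNet

**Exact simulation.** Our main result removes the gate and the rank together.

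**Theorem 2 (Completeness of the delta rule).** *Let the input at time $t$ be $B_t$ and a reflection form of $A_t$. Recurrence (1) is simulated*

- *(a) at all lengths, by an eight-layer DeltaNet network of size $\mathrm{poly}(n,d,r)$;*
- *(b) at all lengths, by a six-layer polynomial CKDA network of size $\mathrm{poly}(n,d,r)$;*
- *(c) up to length $T$, by a six-layer polynomial DeltaNet network of size $\mathrm{poly}(n,d,r,T)$.*

*All three have feed-forward depth $O(\log 2r)$. Their weights are bounded by a polynomial in their size. Their activations at time $t$ are bounded by such a polynomial times $1+\max_{u\le t}\|S_u\|$.*

*Proof sketch.* Two layers provide a clock and one stores recent inputs. One layer absorbs the gates, and two multiply the resulting reflections without delay. An accumulator carries the state between windows. It must apply a contraction $A$ using non-expansive steps, so it applies an isometry $(A;R)$ and erases the second component. CKDA erases with its gate. DeltaNet erases one row per step, so one more layer first computes an $R$ with only $n$ rows. Appendices B–D give the proof.

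**Corollary 3 (Entire networks).** *Consider an $L$-layer network of DPLR heads of fixed rank. Suppose each head is stable or has uniformly bounded $\alpha_t,U_t,V_t$. A DeltaNet network with $6L+2$ layers has the same outputs on all sequences. It keeps the original position-wise maps and adds constant-depth circuits. The added size is polynomial.*

**Precision and depth.** The polynomial simulators tolerate rounding, and their dependence on $r$ cannot be improved.

**Proposition 4.**

- *(i) Let $\|S_0\|,\|B_t\|\le1$ and $0<\epsilon<1$. In (b) or (c), perturb every input, weight, gate output and state entry by at most $\eta$ at every step. There is an absolute constant $C$ such that the first $T$ outputs have error at most $\epsilon$ whenever*
$$\log(1/\eta)\ge C\log(2r)\log(2ndrT)+\log(1/\epsilon).$$
- *(ii) Let $r$ be even. A polynomial CKDA network with $L$ layers and feed-forward depth $\Delta$ that simulates DeltaProduct$_r$ from $S_0=I_2$ satisfies $5^L2^{(L+1)\Delta}\ge r$.*

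**Nearly linear overhead.** Call a head an *$r$-update head* if, on each token, it multiplies $S$ by a diagonal gate with entries in $[-1,1]$, performs $r$ updates

$$S\leftarrow S+a(b^\top S+v^\top),$$

and outputs $S^\top q$. KDA and CKDA have $r=1$, $a=\beta k$ and $b=-k$. GDN-2 also has $r=1$, and Gated DeltaProduct$_r$ is an $r$-update head.

**Theorem 5 (Simulation at nearly the same size).** *Fix $r$ and $\varepsilon>0$. For all $n,d$ there are DeltaNet networks $\mathcal N_\delta$, $0<\delta<1$, whose outputs converge to those of the $r$-update head as $\delta\to0$. Convergence is uniform on bounded sets of input sequences of any fixed length. The networks have constantly many layers, constant feed-forward depth and size $O(n^{2+\varepsilon}+nd)$. For $r=1$, five layers and size $O(n^2+nd)$ suffice. None of these bounds depends on $\delta$.*

*Proof sketch.* Within a window, the recurrence is a triangular linear system. Scaling its $i$th unknown by $\delta^i$ makes one pass of the delta rule converge to forward substitution. For $r>1$, we apply the replay construction at constantly many time scales. See Appendix E.

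## 6 Conclusion

At constant depth and polynomial size, DeltaNet with $\beta\in[0,2]$ computes everything that GDN, KDA, CKDA, DeltaProduct, RWKV-7 and GDN-2 compute. For square heads, and allowing arbitrarily small error, the channel-wise gate is worth at most a constant factor in both depth and size. The known one-layer separations therefore cannot be amplified into unbounded ones in this model.

**Limitations.** The polynomials in Theorem 2 are large. Part (a) uses zero tests and assumes exact real arithmetic. Theorem 5 uses numbers of exponentially different magnitudes, and its $\delta$ depends on the sequence length. We make no claim about learnability or practical speed.

**Future work.** It remains open whether one simulation can be exact, well conditioned and of nearly linear overhead at once.

---

# Supplementary Material

- Appendix A proves the reflection form.
- Appendix B introduces timed circuits and compiles them into DeltaNet.
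- Appendix C computes products over a window without delay.
- Appendix D proves Theorem 2, Corollary 3 and Proposition 4.
- Appendix E proves Theorem 5.

**Notation.** An *isometry* is a matrix with orthonormal columns. For $u\le v$, put

$$A_{(u,v]}=A_v\cdots A_{u+1},\qquad B_{(u,v]}=\sum_{u<i\le v}A_{(i,v]}B_i,$$

so that $S_v=A_{(u,v]}S_u+B_{(u,v]}$. Products of gates use the same interval notation. Times $t\le0$ carry a fixed *neutral input* with $A_t=I$ and $B_t=0$.

We use four elementary facts about DeltaNet heads:

- With $\beta=0$, a head is idle.
- With $\beta=1$ and $k=e_i$, it overwrites row $i$ by $v^\top$.
- With $\beta=1-\alpha$ and $v=0$, a scalar head multiplies its state by $\alpha\in[-1,1]$.
- Copies of a head with queries $e_1,e_2,\dots$ expose its whole state.

## A Reflection form

**Proof of Theorem 1.** Any matrix (2) has norm at most one. It differs from $\Pi J=D$ by rank at most $r$, since $H_{w_r}\cdots H_{w_1}-I$ has rank at most $r$.

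Conversely, let $A=D+UV^\top$ have norm at most one. Let $F=[f_1,\dots,f_\rho]$ be an orthonormal basis of $\operatorname{im}V$. Put $\Phi=I-FF^\top$ and $\Omega=I-A^\top A\succeq0$.

*Extend $A$ to an isometry.* Since $A\Phi=D\Phi$, we have $\Phi\Omega\Phi=\Phi\Sigma^2\Phi$. Hence $O\Omega^{1/2}\Phi=\Sigma\Phi$ for some orthogonal $O$. The matrix $Y_0=O\Omega^{1/2}F$ satisfies $Y_0^\top Y_0=F^\top\Omega F$ and solves

$$\Phi\Sigma Y=\Phi\Omega F.\tag{4}$$

The minimum-norm solution $Y$ is the orthogonal projection of $Y_0$ onto $\operatorname{im}(\Sigma\Phi)$. Thus $F^\top\Omega F-Y^\top Y=Z^\top Z$ for some $Z\in\mathbb R^{\rho\times\rho}$.

The columns of $C=(AF;Y;Z;0)$ are orthonormal, and

$$(J\Phi)^\top C=\Phi A^\top AF+\Phi\Omega F=\Phi F=0.$$

So $J'=J\Phi+CF^\top$ is an isometry. It agrees with $J$ on $\operatorname{im}\Phi$, and $\Pi J'=A$.

*Align the isometries.* We use the usual Cartan–Dieudonné argument. Start with $J_0=J$. Let $w_j$ be the normalization of $J_{j-1}f_j-J'f_j$, and set $J_j=H_{w_j}J_{j-1}$. If the difference vanishes, use the last coordinate vector. Its reflection has no effect, since all these isometries have zero last row.

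Inductively, $J_{j-1}$ and $J'$ agree on $\operatorname{im}\Phi+\operatorname{span}\{f_1,\dots,f_{j-1}\}$. The vector $w_j$ is orthogonal to their common image of this space, and $H_{w_j}J_{j-1}f_j=J'f_j$. Hence $J_\rho=J'$. Padding with the last coordinate vector gives (2).

*Compute the keys.* The quantity $x/x$ is a zero test. Therefore Gram–Schmidt, Gaussian elimination and Cholesky factorization on $O(r)$ vectors or unknowns have depth depending only on $r$. The possible values of $\rho$ are handled in parallel. It remains to compute $Y$.

Let $g$ be a column of $\Omega F$. Equation (4) says that $\Sigma y=g+F\mu$ for some $\mu\in\mathbb R^\rho$. So $y=\Sigma^+(g+F\mu)$, where $\Sigma^+$ is the pseudoinverse and $\mu$ minimizes $\|\Sigma^+(g+F\mu)\|^2$ subject to

$$(I-\Sigma\Sigma^+)(g+F\mu)=0.$$

This constraint is feasible, so it is equivalent to its $\rho$ normal equations. The optimality conditions form a consistent linear system in $2\rho$ unknowns whose coefficients are inner products. Any solution gives $y$. ∎

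**Lemma 6 (Applying and completing isometries).**

- *(i) Let $W$ be an isometry with $n$ columns. The keys $(e_j;-We_j)/\sqrt2$ are orthonormal. Their first $i$ reflections send $(x;0)$ to $(x-x_{\le i};Wx_{\le i})$, where $x_{\le i}$ is $x$ with the later coordinates set to zero.*
- *(ii) Given $y_1,\dots,y_\ell$ of norm at most $c=1/(2\sqrt\ell)$, a constant-depth circuit computes $z_i\in\mathbb R^{\ell^2}$ such that the vectors $(y_i;z_i)$ are orthonormal.*

**Proof.** (i) Orthonormality follows from $W^\top W=I$. Reflection $j$ therefore subtracts $x_j(e_j;-We_j)$.

(ii) Index the new coordinates by pairs. For $i<j$, let coordinate $(i,j)$ equal $c$ in $z_i$ and $-y_i^\top y_j/c$ in $z_j$, and zero in the other vectors. The vectors are now orthogonal, with squared norms at most $\ell c^2=1/4$. Choose coordinate $(i,i)$ of $z_i$ to make the norm one. ∎

## B Timed circuits

The following definition records when each value becomes available.

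**Definition.** A *timed circuit* has inputs $x_1,x_2,\dots$ and an integer *stamp* on each node. Input $x_\tau$ has stamp $\tau$. The stamp of an ordinary gate is at least those of its arguments.

There is one further kind of gate, a *sweep*. It takes pairs $(\beta_j,k_j)$, $j=1,\dots,\ell$, with $\beta_j\in[0,2]$ and unit $k_j\in\mathbb R^N$. It has *slots* $\tau_1<\dots<\tau_\ell$, where $\tau_j$ is at least the stamp of pair $j$. It outputs, with stamp $\tau_\ell$, the matrix

$$(I-\beta_\ell k_\ell k_\ell^\top)\cdots(I-\beta_1k_1k_1^\top).$$

The *sweep depth* and *arithmetic depth* are the largest numbers of sweeps and of ordinary gates on a path. The size counts wires and sweep outputs.

The next lemma is a one-hot version of the clocks of Grazzi et al. (2025), Merrill et al. (2026) and Siems et al. (2026).

**Lemma 7 (Clock).** *For even $p$, a polynomial network of size $O(p^2)$ and constant feed-forward depth outputs the one-hot vector of $t\bmod p$. It uses two DeltaNet layers or one CKDA layer.*

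**Proof.** A scalar head gives $(-1)^t$. For each $\phi=4\pi j/p$, $0\le j<p/2$, start a planar head at $e_1$. Reflect with key $e_2$ at odd times and with key $(-\sin\frac\phi2,\cos\frac\phi2)$ at even times. The state is

$$\big(\cos(\phi\lfloor t/2\rfloor),\ (-1)^t\sin(\phi\lfloor t/2\rfloor)\big).$$

Remove the sign and apply an inverse Fourier transform. This gives the one-hot vector of $\lfloor t/2\rfloor\bmod p/2$, which we multiply by the parity indicators.

CKDA performs both reflections in one step, so it can rotate by each angle $2\pi j/p$ directly. ∎

Every $p$-periodic function of time is a linear function of the clock.

**Lemma 8 (Compilation).** *Consider a timed circuit of size $s$, sweep depth $\ell$ and arithmetic depth $\Delta$, with stamps in $\{1,\dots,\tau^*\}$. Given a clock of period $p\ge\tau^*+s$, there are $\ell+1$ DeltaNet layers of size $\mathrm{poly}(p)$ and feed-forward depth $O(\Delta+1)$ with the following property.*

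*At each time $t$, for every $\tau\le\tau^*$ and every node of stamp at most $\tau$, they provide the value of that node on the inputs $x_{t-\tau+1},\dots,x_t$. Only affine and product gates are added.*

**Proof.** Use $p$ copies, one for each starting time modulo $p$. Each copy has a local time $\tau\in\{1,\dots,p\}$.

In the first layer, scalar heads store each input at its stamp and are otherwise idle. Ordinary gates are recomputed at every step. Multiply the arguments and the output of each gate by the indicator that $\tau$ lies between its stamp and $\tau^*$.

A sweep at sweep depth $i$ becomes a head in layer $i+1$ with an exposed $N\times N$ state. The state is $I$ at the start of the period. In its slots the head uses $(\beta_j,k_j)$ and $v=0$. At local time $\tau^*+j$, for $1\le j\le N$, it overwrites row $j$ by $e_j^\top$. At other times it is idle. The clock selects these parameters.

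By induction over the circuit, each node has its correct value from its stamp until local time $\tau^*$. The clock also selects the copy with the requested local time. Finally, initialize each head to the state that it would have after reading neutral inputs at earlier times. ∎

Each ordinary gate sees either its correct arguments or zeros, and all entries of a sweep head lie in $[-1,1]$. Compilation therefore preserves polynomial bounds on weights and activations.

## C Products over a window

### C.1 Absorbing the gate

Consider $m$ transitions in reflection form. Let $\mathbb R^N$ consist of a main register $\mathbb R^n$ and $m$ auxiliary registers $\mathbb R^{n+h}$.

**Lemma 9 (Gate absorption).** *A polynomial timed circuit of sweep depth one, constant arithmetic depth and polynomial size computes an orthogonal matrix $P_m$ with stamp $m$, and unit keys $k_a\in\mathbb R^N$ with stamps $\lceil a/r\rceil$, such that the main block of*

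$$P_mH_{k_{rm}}\cdots H_{k_1}$$

*is $A_{(0,m]}$.*

**Proof.** For each $i\le n$, let $\Gamma_t$ rotate coordinate $i$ of the main register and coordinate $i$ of auxiliary register $t$, as in Section 3. Let $O_t$ be the product of the $r$ reflections of step $t$, acting on these two registers.

Start with a vector in the main register. Auxiliary register $t$ is zero until step $t$, so $O_t\Gamma_t$ multiplies the main component by $A_t$. Thus $O_m\Gamma_m\cdots O_1\Gamma_1$ has main block $A_{(0,m]}$. With $P_t=\Gamma_t\cdots\Gamma_1$, this product equals

$$P_m\,(P_m^\top O_mP_m)\cdots(P_1^\top O_1P_1).$$

We therefore take the keys $P_t^\top w_{t,j}$, with $w_{t,j}$ placed in its two registers.

It remains to compute $P_t$ with stamp $t$. Fix a channel $i$ and suppress its index. Let $f_0$ be its main coordinate and $f_u$ its coordinate in register $u$. Put

$$g_{u,t}=\Gamma_t\cdots\Gamma_{u+1}f_0=\alpha_{(u,t]}f_0+\sum_{u<v\le t}\sigma_v\alpha_{(u,v-1]}f_v .$$

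Then $P_tf_0=g_{0,t}$, and $P_tf_u=\alpha_uf_u-\sigma_ug_{u,t}$ for $1\le u\le t$. All other coordinates are fixed. Each $\alpha_{(u,v]}$ is a scalar sweep with slots $u+1,\dots,v$. ∎

### C.2 Keeping pace with $r$ reflections per step

**Lemma 10 (Speed-up).** *Let unit keys $k_1,\dots,k_{rm}\in\mathbb R^N$ have stamps $\lceil a/r\rceil$. A polynomial timed circuit computes $H_{k_{rm}}\cdots H_{k_1}$ with stamp $m$. It has sweep depth at most two and arithmetic depth $O(\log 2r)$. Its size, weights and values are bounded by $\mathrm{poly}(N,m,r)$.*

**Proof.** Call $m-\tau$ the *age* of time $\tau$, and let $\lambda=r+2$. Group $\mathcal G_0$ contains the keys of age below $\lambda$. For $j\ge1$, group $\mathcal G_j$ contains those with age in $[\lambda^j,\lambda^{j+1})$. The oldest nonempty group $\mathcal G_g$ satisfies $\lambda^g\le m$.

The at most $r\lambda$ reflections of $\mathcal G_0$ are multiplied by a binary tree of matrix products. It remains to multiply the older groups.

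*Step 1: Compute chunk products.* Put $c_j=\lambda^{j-1}$. Cut $\mathcal G_j$ into at most $r\lambda^2$ consecutive chunks of at most $c_j$ keys. All these keys have age at least $3c_j$. So one sweep per chunk computes its product in the slots of ages $3c_j,\dots,2c_j+1$.

For a chunk, let $Q$ be its product and $W$ the product of the earlier chunks in its group. Binary trees compute all these matrices $W$ by age $2c_j+1$. By telescoping, the product over the group is

$$I+\sum_{\text{chunks}}(Q-I)W.$$

Expand the product over $\mathcal G_g,\dots,\mathcal G_1$. There is one term for each *selection* of at most one chunk per group. The number of selections is at most

$$(1+r\lambda^2)^g\le\lambda^{3g}\le m^3 .$$

*Step 2: Compute each term with one sweep.* Number the selected chunks $1,\dots,\ell$, oldest first, with matrices $Q_i$ and $W_i$. Use registers $0,\dots,\ell$, each a copy of $\mathbb R^N$, with inclusions $E_0,\dots,E_\ell$. Since $W_i$ is orthogonal,

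$$K_i=(E_{i-1}W_i^\top+E_i)/\sqrt2$$

is an isometry. Replace each key $k$ of chunk $i$ by the unit key $K_ik$. The product of the new reflections is

$$R_i=I+K_i(Q_i-I)K_i^\top .$$

It acts only on registers $i-1$ and $i$, and $E_i^\top R_iE_{i-1}=\frac12(Q_i-I)W_i$. For a vector starting in register $0$, register $i$ is zero until $R_i$ acts. Hence

$$2^\ell E_\ell^\top R_\ell\cdots R_1E_0=(Q_\ell-I)W_\ell\cdots(Q_1-I)W_1,$$

which is the required term. The weight $2^\ell$ is at most $m$.

*Step 3: Check the schedule.* Give the selected chunk of $\mathcal G_j$ the slots of ages $2c_j,\dots,c_j+1$. Its keys are ready by Step 1. Since $c_j+1>2c_{j-1}$, these ranges are disjoint and occur oldest first. All of them precede time $m$.

Sum the terms and multiply on the left by the product over $\mathcal G_0$. ∎

Applying Lemmas 9 and 10 to each subinterval gives the following.

**Corollary 11 (Window circuit).** *A polynomial timed circuit computes $A_{(u,v]}$ and $B_{(u,v]}$ with stamp $v$, for all $0\le u<v\le m$. It has sweep depth at most three, arithmetic depth $O(\log 2r)$ and size $\mathrm{poly}(n,d,r,m)$. With the same stamp, it computes an isometry whose top block is $A_{(u,v]}$.*

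The isometry consists of the first $n$ columns of the orthogonal product in Lemma 9.

## D Exact simulation

### D.1 Compressing the discarded component

The isometry of Corollary 11 has too many rows for DeltaNet to erase during one window. We replace it by one with $2n$ rows.

**Lemma 12.** *Given $A\in\mathbb R^{n\times n}$ with $\|A\|_2\le1$, a timed circuit computes $R\in\mathbb R^{n\times n}$ with $A^\top A+R^\top R=I$. It has sweep depth one and constant arithmetic depth. Its size, weights, values and delay $m_0$ are bounded by $\mathrm{poly}(n)$.*

**Proof.** *A formula for $R$.* Put $\Omega=I-A^\top A$. Let $\Delta_j(z)$ be the $j$th leading principal minor of $\Omega+zI$, with $\Delta_0=1$, and put $p_j=\Delta_{j-1}\Delta_j$. For $i\ge j$, let $u_j(z)_i$ be the minor with rows $1,\dots,j-1,i$ and columns $1,\dots,j$. Set the other entries of $u_j$ to zero.

For $z>0$, the $LDL^\top$ factorization reads

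$$\Omega+zI=\sum_{j=1}^n\frac{u_j(z)u_j(z)^\top}{p_j(z)}.$$

In particular, $\|u_j(z)\|^2\le(1+z)p_j(z)$. Let $cz^\nu$ be the lowest term of $p_j$. Then $c>0$ and $u_j(z)=O(z^{\nu/2})$, so

$$\rho_j:=\lim_{z\downarrow0}\frac{u_j(z)}{\sqrt{p_j(z)}}=\begin{cases}[z^{\nu/2}]u_j/\sqrt c,&\nu\text{ even},\\0,&\nu\text{ odd}.\end{cases}\tag{5}$$

Here $[z^i]$ extracts a coefficient. The matrix with rows $\rho_j^\top$ is the required $R$. Formula (5) is unchanged if all minors, including $\Delta_0$, are multiplied by one positive constant.

*Computing the coefficients.* The determinant of a $j\times j$ matrix $X$ is an entry of a product of $\mathrm{poly}(j)$ matrices of size $\mathrm{poly}(j)$, whose entries are $0$, $\pm1$ or $\pm X_{ab}$ (Mahajan & Vinay, 1997). Apply this to each minor, and substitute the nilpotent shift of order $n+1$ for $z$. Each coefficient becomes an entry of a product $X_\ell\cdots X_1$ of $s\times s$ matrices with entries $0$, $\pm1$ or $\pm\Omega_{ab}$. After padding, the same $\ell,s\le\mathrm{poly}(n)$ serve for all coefficients.

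The columns of $X_i/(2s)$ have norm at most $1/(2\sqrt s)$. Lemma 6(ii) completes this matrix to an isometry, and Lemma 6(i) applies it with $s$ reflections. With fresh registers for each factor, one sweep of length $\ell s$ computes $(2s)^{-\ell}X_\ell\cdots X_1$. We thus obtain all coefficients up to a common positive factor.

*Selecting the lowest term.* For the scaled coefficients $c_i$ of $p_j$, let $\chi_i=c_i/c_i$ and $\psi_i=\sum_{l<i}\chi_l$. Then $\chi_i(1-\psi_i/\psi_i)$ is the indicator of $i=\nu$. Use it to select the numerator and denominator of (5), and divide last. The result has norm at most one. ∎

### D.2 Proof of Theorem 2

**Part (a).** Set $m=m_0+4n$. Take the window circuit for $2m$ steps and attach Lemma 12 to $A_{(0,m]}$. The sweep depth is at most four. Compile the circuit with a clock whose period is a multiple of $m$. This takes $2+5$ layers.

Write $t=jm+u$ with $j\ge0$ and $1\le u\le m$. At local time $m+u$, Lemma 8 provides

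$$A=A_{((j-1)m,\,jm]},\qquad B=B_{((j-1)m,\,jm]},\qquad A_{(jm,t]},\qquad B_{(jm,t]}.$$

Once $u\ge m_0$, it also provides the matrix $R$ for $A$.

The eighth layer has a state $(X;Y;Z)$ made of three $n\times d$ registers. We maintain that its state at time $jm$ is $(S;0;0)$, where $S=S_{(j-1)m}$. For $j=0$ this is the initial state, since $S_{-m}=S_0$.

The head idles for $m_0$ steps. It then runs four phases, each with steps $i=1,\dots,n$:

| Phase | $\beta$ | Key | Value | State after the phase |
|---|---|---|---|---|
| 1 | 2 | $(e_i;-Ae_i;-Re_i)/\sqrt2$ | $0$ | $(0;AS;RS)$ |
| 2 | 1 | $(0;0;e_i)$ | $0$ | $(0;AS;0)$ |
| 3 | 2 | $(e_i;-e_i;0)/\sqrt2$ | $B^\top e_i/\sqrt2$ | $(AS+B;-B;0)$ |
| 4 | 1 | $(0;e_i;0)$ | $0$ | $(AS+B;0;0)$ |

Phase 1 is Lemma 6(i). Step $i$ of phase 3 swaps row $i$ of $X$ and $Y$, and adds $e_i^\top B$ and $-e_i^\top B$ to them respectively. Since $AS+B=S_{jm}$, the invariant is restored.

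The matrix $S_{jm}$ can be read at every step. It equals $AX+Y+B$ until the end of phase 2, $X+Y+B$ during phase 3, and $X$ during phase 4. The output circuit returns

$$A_{(jm,t]}S_{jm}+B_{(jm,t]}=S_t .$$

The size, depth and weight bounds follow from the lemmas. Every activation is a polynomially bounded quantity, or a polynomially bounded linear combination of entries of earlier $S_u$ and $B_u$. Since $\|B_u\|\le\|S_u\|+\|S_{u-1}\|$, the activation bound follows.

**Part (b).** Take $(A;R)$ from Corollary 11, enlarge $Z$ accordingly, and set $m=4n$. In phase 2, erase $Z$ with a zero gate. Lemma 12 is no longer needed, and the clock takes one layer. This leaves six layers, all with polynomial circuits.

**Part (c).** Compile the window circuit for $T$ steps, using $2+4$ layers, and keep $S_0$ in an idle head. For $t\le T$, the window ending at $t$ contains the whole input, preceded by neutral steps. Applying its affine map to $S_0$ gives $S_t$. ∎

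### D.3 Proof of Corollary 3

For a stable head, combine Theorem 1 with Theorem 2(a).

For a head with bounded coefficients, choose a large constant $\gamma$ and put

$$D'=D/\gamma,\qquad U'=U/\sqrt\gamma,\qquad V'=V/\sqrt\gamma.$$

Let $\Sigma'$ and $J'$ be the matrices of Section 4 for $D'$. From the columns of $U'$ and $V'$, form

$$y_j=\big(u_j';\ -\Sigma'^{-1}(D'u_j'+v_j'/2)\big).$$

For large $\gamma$, Lemma 6(ii) completes these to orthonormal keys $w_j$. They satisfy $J'^\top w_j=-v_j'/2$, so

$$\Pi H_{w_r}\cdots H_{w_1}J'=\Pi\Big(I-2\sum_jw_jw_j^\top\Big)J'=A/\gamma .$$

A scalar head in the first layer provides $\gamma^{-t}$. Simulate the recurrence with transitions $A_t/\gamma$ and additive terms $\gamma^{-t}B_t$, and divide the result by $\gamma^{-t}$.

All clocks and scales are independent of the input and fit in the first two layers. Each original layer then takes six more. ∎

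### D.4 Proof of Proposition 4

(i) Since $\|S_t\|\le T+1$, some $K=\mathrm{poly}(n,d,r,T)\ge2$ bounds $T$, the size, the weights and all exact activations. Suppose the errors entering a level are at most $e\in[\eta,1]$ at all times.

A level of affine and product gates has output error at most $K^{O(1)}e$. In a head, the perturbed transition is within $K^{O(1)}e$ of a contraction. The state error therefore satisfies

$$E_t\le(1+K^{O(1)}e)E_{t-1}+K^{O(1)}e.$$

This gives $E_t\le K^{O(1)}e$, provided $e$ is below a fixed negative power of $K$. There are $O(\log 2r)$ levels. For large $C$, the proviso holds at every level and the final error is $K^{O(\log 2r)}\eta\le\epsilon$.

(ii) At $t=1$, a head output has degree at most five in the head's parameters. So the network output has degree at most $5^L2^{(L+1)\Delta}$ in its input.

Choose $\beta=2$, zero values, and keys alternating between $e_1$ and $(\cos\theta,\sin\theta)$. The input is then affine in $\cos\theta$ and $\sin\theta$, also in the form (3). The required output is the rotation by $r\theta$, which has trigonometric degree $r$. ∎

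## E Simulation at nearly the same size

### E.1 One update per token

Use blocks of $m=2n$ tokens. Layers 1 and 2 provide a clock of period $4m$.

*A window is a triangular system.* Number the steps of a window from $1$, and let $M_i=[A_{(0,i]},B_{(0,i]}]\in\mathbb R^{n\times(n+d)}$. Then

$$M_i=D_iM_{i-1}+a_iu_i^\top,\qquad u_i=M_{i-1}^\top D_ib_i+(0;v_i).$$

Unrolling gives

$$M_i=[D_{(0,i]},0]+\sum_{j\le i}D_{(j,i]}a_ju_j^\top,\qquad u_i=y_i+\sum_{j<i}G_{ij}u_j,\tag{6}$$

where $y_i=(D_{(0,i]}b_i;v_i)$ and $G_{ij}=b_i^\top D_{(j,i]}a_j$.

We build a *window unit* for at most $2m$ steps. In layer 3, $O(n^2)$ scalar heads hold the entries of $D_{(0,i]}$ and $D_{(j,i]}a_j$. Each is written once and then multiplied by the arriving gates. A circuit of size $O(n^2+d)$ computes $y_i$ and row $i$ of $G$.

*The delta rule solves the system.* In layer 4, a head with a $2m\times(n+d)$ state starts at zero. At step $i$ it uses $\beta=1$, key $\kappa/\|\kappa\|$ and value $\delta^iy_i/\|\kappa\|$, where

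$$\kappa=e_i-\sum_{j<i}\delta^{i-j}G_{ij}e_j .$$

The powers of $\delta$ are linear functions of the clock.

Write row $j$ of the state as $\delta^j\hat u_j^\top$. Row $i$ is zero before step $i$. With $\rho=y_i+\sum_{j<i}G_{ij}\hat u_j$, the step is

$$\hat u_i\leftarrow\frac{\rho}{\|\kappa\|^2},\qquad \hat u_j\leftarrow\hat u_j-\delta^{2(i-j)}G_{ij}\frac{\rho}{\|\kappa\|^2}\quad(j<i).\tag{7}$$

This map extends continuously to $\delta=0$, where it is forward substitution. Hence $\hat u_j\to u_j$.

For a vector $x$, query the head with the entries $\delta^{-j}x^\top D_{(j,i]}a_j$, $j\le i$, and add $(D_{(0,i]}x;0)$. By (6), the result tends to $M_i^\top x$.

At each block boundary, launch two units. One runs for $2m$ steps. The other runs for $m$ steps and stays frozen for $m$ more. Both are erased during the following $2m$ steps, so eight units suffice. Units launched before time $1$ are initialized on neutral input.

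*The accumulator.* Layer 5 has a head with two $n\times d$ registers, which alternate as source and target. During the times $jm<t\le(j+1)m$, the source holds $\delta^j\hat S$, where $\hat S\to S_{(j-1)m}$. A scalar head in layer 3 holds $\delta^j$. Let $[A,B]$ be the matrix of the preceding block. The frozen unit supplies its rows, in the limit.

The first $n$ steps erase the target. In step $i$ of the next $n$, use $\beta=1$, key $\kappa/\|\kappa\|$ and value $\delta^{j+1}B^\top e_i/\|\kappa\|$, where now

$$\kappa=(-\delta A^\top e_i;\ e_i)$$

with the source listed first. Row $i$ of the target becomes $\delta^{j+1}e_i^\top(A\hat S+B)/\|\kappa\|^2$, and $\hat S$ changes by $O(\delta^2)$. So the target satisfies the invariant for the next block.

The longer-running unit supplies $A_{((j-1)m,t]}^\top q_t$ and $B_{((j-1)m,t]}^\top q_t$, in the limit. Query the source with the first vector, divide by $\delta^j$, and add the second.

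In the rescaled coordinates, every step is jointly continuous in the inputs and in $\delta\ge0$, and it is exact at $\delta=0$. For a fixed length, convergence is therefore uniform on bounded sets. The total size is $O(n^2+nd)$.

### E.2 Several updates per token

Constants may now depend on $r$ and $\varepsilon$. Only the window units change, and the accumulator moves above them.

Number the updates of a window consecutively. Equation (6) still holds, with $D_{(j,i]}$ the product of the gates applied between updates $j$ and $i$. Layer 3 produces $r$ rows of $G$ and $r$ vectors $y_i$ per token. Layer 4 stores them in scalar heads. It suffices to compute $\xi\mapsto\xi^\top(I-G)^{-1}$ on the updates seen so far.

A *solver* for an index set $\mathcal I$ is a subnetwork that computes $\xi\mapsto\xi^\top(I-G_{\mathcal{II}})^{-1}$ in the limit $\delta\to0$. We use two constructions.

1. The head (7) with $y_i=e_i$, fed one row per step, becomes a solver in $|\mathcal I|$ steps. It can be erased in as many steps, and it works for any strictly lower triangular matrix. With its control circuit it has size $O(n^2)$, because its masks and scales are $O(n)$ linear functions of the clock. Each call uses its own copy of the head, placed above the layer that computes the argument.
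2. Solvers for constantly many consecutive intervals give a solver for their union, by block substitution with constantly many successive calls.

*Solvers with a short delay.* Consider an interval of $\ell$ tokens and an integer $c\ge1$. We claim that a solver can be ready $c$ steps after the interval ends, using $O(1)$ layers and $O((1+\ell/c)^4)$ heads.

Group the updates as in Lemma 10, with all age thresholds multiplied by $c$ and with $c_j=c\lambda^{j-1}$. Cut $\mathcal G_0$ into $r\lambda$ chunks and solve them in the $c$ steps after the end. Cut each older group into exactly $C=r\lambda^2$ chunks, possibly empty, and solve them at ages $3c_j,\dots,2c_j+1$. Construction 2 then gives a solver for each group.

On the union of $\mathcal G_1,\dots,\mathcal G_g$, let $\Theta$ be block diagonal with blocks $(I-G_{\mathcal G_j\mathcal G_j})^{-1}$. Let $G^\circ$ be the part of $G$ between different groups, and put $G'=\Theta G^\circ$. Then

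$$(I-G)^{-1}=(I-G')^{-1}\Theta .$$

The entries of $(I-G')^{-1}$ are sums over paths that visit each group at most once. For a selection $\omega$ of $|\omega|$ chunks, restrict $G'$ to these chunks and pad the inverse with zeros. Then

$$(I-G')^{-1}=\sum_\omega(1-C)^{g-|\omega|}\,(I-G'_{\omega\omega})^{-1}.$$

Indeed, a path fixes the selected chunk in each group that it visits. Each other group contributes the factor $C+(1-C)=1$.

Use one head per selection. It receives the rows of its chunk of $\mathcal G_j$ at ages $2c_j,\dots,c_j+1$. Each such row of $G'$ takes one call to the solver for $\mathcal G_j$, which is ready by then. There are at most $(1+\ell/c)^3$ selections, and each needs $O(g+1)$ heads. Joining the result with $\mathcal G_0$ proves the claim.

*Removing the delay.* Put $b=\lceil(2m)^{\varepsilon/5}\rceil$. At local time $t\le2m$, define

$$t_i=b^i\max\{0,\lfloor t/b^i\rfloor-1\}.$$

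Then $t-1=t_0\ge t_1\ge\cdots$, and $t_i=0$ for $i\ge5/\varepsilon$. A nonempty interval $(t_{i+1},t_i]$ has length below $2b^{i+1}$ and ended at least $b^i$ steps ago. The claim with $c=b^i$ supplies its solver in time, using $O(b^4)$ heads. The last token is solved by a constant-depth circuit. Construction 2 joins these constantly many pieces.

At scale $i$, prepare every interval of length at most $2b^{i+1}$ that starts at a multiple of $b^{i+1}$ and ends at a multiple of $b^i$. Preparing, using and erasing its solver takes $O(b^{i+1})$ steps from its start. Hence only $O(b)$ of these solvers are active at once, and their heads can be reused on a schedule read from the clock.

Altogether there are $O(b^5)=O(n^\varepsilon)$ solver heads of size $O(n^2)$, in constantly many layers. The other components have size $O(n^2+nd)$. The continuity argument of E.1 applies to this finite composition as well, which proves Theorem 5. ∎
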